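# A CHARACTERIZATION OF THE WÄCHTER–BIEGLER FAILURE FOR INTERIOR-POINT METHODS WITH BOUNDED NEWTON DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study line search interior-point methods whose directions satisfy the linearization of constraints $c(x)=b$, where $x$ lies in a compact box on which the Jacobian has full row rank. The right-hand sides $b$ for which uniformly bounded directions can reach feasibility from every interior starting point form, up to its boundary, an explicit convex set $K$. For $b$ in the interior of $K$ we give a method that needs neither constraint regularization nor a restoration phase. Under standard conditions on the Hessian approximations, its outer iterates accumulate only at KKT points.

We then vary the bounds. Near any point of an open dense set, failure is absent for all boxes and all strictly feasible right-hand sides if and only if $\partial_i\partial_jc\in\operatorname{span}\{\partial_ic,\partial_jc\}$ for all $i,j$. For $C^3$ data with any three Jacobian columns independent, this forces the constraints to be linear in suitable coordinates. At every such point where the condition is violated, there is a well-posed instance on which the standard primal-dual directions fail from a fraction of the starting points arbitrarily close to one. Finally, every algorithm that is invariant under rescaling of the individual constraints needs exponentially many evaluations on some well-posed instances.

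**Key words.** nonlinear programming, interior-point method, global convergence, Wächter–Biegler example, infeasible stationary point, scale invariance

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C51

## 1. Introduction.

The problem studied in this paper is

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=b,\quad x\in B=\{x\in\Re^n\mid l\le x\le u\},\tag{1.1}$$

where the bounds are finite, $l<u$, and $c$ takes values in $\Re^m$. We write $r(x)=c(x)-b$ and $J(x)=\nabla c(x)^\top$. The columns of $J$ are $\partial_ic$, the interior of $B$ is $B^\circ$, and $\|\cdot\|$ is the Euclidean norm.

Wächter and Biegler [16] showed that interior-point methods based on Newton steps can stall at a point that is neither feasible nor stationary for the infeasibility. The methods of Chen and Goldfarb [6, 7] are designed to prevent this by regularizing the linearized constraints. Here we ask for which problems such a departure from Newton's equations is necessary. We also ask whether some other remedy could keep the scale invariance of those equations.

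### 1.1. Newton interior-point methods.

For $\mu>0$, the barrier problem associated with (1.1) is

$$\min\ \varphi_\mu(x)=f(x)-\mu\sum_{i=1}^n\ln\big((x_i-l_i)(u_i-x_i)\big)\quad\text{s.t.}\quad r(x)=0.\tag{1.2}$$

The *standard direction* $d^k$ at $x^k\in B^\circ$ is defined by

$$\mathcal M_k\begin{bmatrix}d^k\\ \tilde y^k\end{bmatrix}=-\begin{bmatrix}\nabla\varphi_\mu(x^k)\\ r(x^k)\end{bmatrix},\qquad \mathcal M_k=\begin{bmatrix}H_k+\Sigma_k&J(x^k)^\top\\ J(x^k)&0\end{bmatrix}.\tag{1.3}$$

Here the symmetric matrix $H_k$ approximates the Hessian of the Lagrangian, and the diagonal matrix $\Sigma_k$ is the primal or primal-dual Hessian of the barrier term. Let $\delta_i(x)=\min\{x_i-l_i,u_i-x_i\}$.

**Assumption A.**

**A1.** *The functions $f$ and $c$ are $C^2$ near $B$, and $J(x)$ has rank $m$ for all $x\in B$.*

**A2.** *There are positive constants $C_H,\nu,\varrho$ such that, for all $k$ and $i$,*

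$$\|H_k\|\le C_H,\qquad \mu/\varrho\le\delta_i(x^k)^2(\Sigma_k)_{ii}\le\varrho\mu,$$

*and $p^\top(H_k+\Sigma_k)p\ge\nu\|p\|^2$ whenever $J(x^k)p=0$.*

We assume A1 throughout. A2 is used only for methods based on $\mathcal M_k$. Its condition on $\Sigma_k$ is what multiplier safeguards of the kind used in [7, 17] provide.

As in [16], we consider a class of iterations that is much larger than (1.3). A *Newton sequence* is a sequence in $B^\circ$ satisfying

$$x^{k+1}=x^k+\alpha_kd^k,\qquad J(x^k)d^k=-r(x^k),\qquad 0<\alpha_k\le1.\tag{1.4}$$

It is *$M$-bounded* if $\|d^k\|\le M$ for all $k$. We call (1.1) *Newton solvable* if there is an $M$ such that every $x^0\in B^\circ$ starts an $M$-bounded Newton sequence with $\inf_k\|r(x^k)\|=0$. No merit function, filter or step size rule is prescribed.

The bound $M$ is a restriction that the particular example in [16] does not need. Lemma 2.4 shows that the standard directions obey such a bound near every point of an open dense set.

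### 1.2. The Wächter–Biegler failure.

A standard instance of the example in [16] has the constraints

$$x_1^2-x_2=1,\qquad x_1-x_3=\tfrac12,\qquad x_2,x_3\ge0.\tag{1.5}$$

The mechanism of the failure is examined by Byrd, Marazzi and Nocedal [5] and by Benson, Shanno and Vanderbei [2]. Classical analyses such as [9] exclude it by independence assumptions along the iterates. IPOPT [17] leaves the class (1.4) through a restoration phase. For inequality constraints, Hinder and Ye [12] use nonlinear slack updates and obtain certificates for a weighted infeasibility measure.

Chen and Goldfarb [6, 7] replace the zero block of $\mathcal M_k$ by $-(\|r(x^k)\|/\gamma)I$, where $\gamma$ is a penalty parameter. Their convergence theorems allow three outcomes: a Karush–Kuhn–Tucker (KKT) point, a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, or an infeasible stationary point of the Euclidean infeasibility. Accordingly, we call (1.1) *well posed* if the MFCQ holds at all feasible points and every stationary point of $\|r\|^2$ on $B$ is feasible.

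These works provide examples, sufficient conditions and remedies. We are not aware of an earlier description of the class of solvable problems. We prove the following.

* The Newton solvable right-hand sides lie between the interior of a convex set $K$ and $K$ itself. Moreover, $b\in K$ exactly when $\|Ar\|^2$ has no infeasible stationary point for *any* nonsingular $A$ (Lemma 2.1 and Theorem 2.3).
* Under A2, one method that uses only the unregularized matrix $\mathcal M_k$ finds KKT points for all $b\in\operatorname{int}K$ (Theorem 3.3). It needs no linear independence of the active constraints.
* Near every point of an open dense set, the constraint functions that never cause failure are characterized by a differential condition (Theorem 4.1). Violating it at such a point produces a well-posed counterexample for suitable bounds (Theorem 4.3). It is enough that some variable enters one constraint linearly and another with nonzero second derivative.
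* No algorithm that is invariant under rescaling of the constraints, inside or outside the class (1.4), solves all well-posed problems efficiently (Theorem 5.1).

Several ingredients are classical. That a Newton direction decreases all the functions $\|Ar\|$ at once is basic to Deuflhard's affine invariant theory [8]. Constraint qualifications at infeasible points have long been used for sequential quadratic programming; see [4]. The condition $K=c(B)$ is a form of Hanson's invexity [10]. Our algorithm shortens the normal step as Vardi [15] does, and borrows from [6, 7] the idea of raising the penalty parameter only at nearly central points.

### 1.3. Structure of the paper.

Section 2 characterizes Newton solvability for fixed bounds. The algorithm and its global convergence are the subject of Section 3. In Section 4 the bounds are allowed to vary. Section 5 contains the lower bound for scale-invariant methods, and Section 6 states what remains open.

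## 2. Newton solvable problems.

### 2.1. The kernel.

For $x\in B$, let $T(x)$ be the tangent cone of $B$ at $x$, and let

$$Y(x)=\{y\in\Re^m\mid y^\top J(x)(x'-x)\ge0\ \ \forall x'\in B\}.\tag{2.1}$$

Thus $y\in Y(x)$ means that $y^\top\partial_ic(x)$ is nonnegative if $x_i=l_i$, nonpositive if $x_i=u_i$, and zero otherwise. The MFCQ holds at a feasible $x$ exactly when $Y(x)=\{0\}$. By analogy with the kernel of a star-shaped set, we define the *kernel* of $c$ on $B$ as

$$K=\bigcap_{x\in B}\big(c(x)+J(x)T(x)\big).\tag{2.2}$$

It is closed and convex, and it may be empty.

**LEMMA 2.1.** *The following are equivalent:*

*(i) $b\in K$;*

*(ii) $y^\top r(x)\le0$ for all $x\in B$ and $y\in Y(x)$;*

*(iii) for every nonsingular $A$, all stationary points of $\|Ar\|^2$ on $B$ are feasible.*

*Moreover, $K\subseteq c(B)$, and $b\in\operatorname{int}K$ if and only if the inequality in (ii) is strict whenever $y\ne0$.*

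*Proof.* The polyhedral cone $J(x)T(x)$ has dual cone $Y(x)$, so (i) and (ii) are equivalent by Farkas' lemma.

A point $x$ is stationary for $\|Ar\|^2$ exactly when $y=A^\top Ar(x)$ lies in $Y(x)$. If $r(x)\ne0$, this $y$ violates (ii). Conversely, let $y\in Y(x)$ and $y^\top r>0$, where $r=r(x)$. The matrix

$$W=I-\frac{rr^\top}{r^\top r}+\frac{yy^\top}{y^\top r}$$

is positive definite and satisfies $Wr=y$. Hence (iii) fails for $A=W^{1/2}$.

Applying (iii) to a minimizer of $\|r\|^2$ gives $K\subseteq c(B)$. Finally, the set of pairs $(x,y)$ with $x\in B$, $y\in Y(x)$ and $\|y\|=1$ is compact by (2.1). Therefore (ii) survives all small changes of $b$ exactly when it is strict on this set. □

### 2.2. Failure and success.

Let $L$ be an upper bound on both $\|J\|$ and the Lipschitz constant of $J$ on $B$.

**LEMMA 2.2.** *Let $x^0\in B^\circ$, $\|y\|=1$ and $M>0$. Suppose that*

$$a:=y^\top r(x^0)>0,\qquad g:=\max_{x\in B}\,y^\top J(x^0)(x^0-x)\le\frac{a^2}{4LM(1+M)},\tag{2.3}$$

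*and put $R=2Mg/a$. Consider a Newton sequence from $x^0$ such that $\|d^k\|\le M$ whenever $\|x^k-x^0\|\le R$. Then its total length is at most $R$, and $\|r(x^k)\|\ge a/2$ for all $k$. In particular, it converges to an infeasible point.*

*Proof.* Let $\ell=J(x^0)^\top y$. By (2.3), $LR(1+M)\le a/2$. If $\|x^k-x^0\|\le R$, then

$$\ell^\top d^k=-y^\top r(x^k)+y^\top\big(J(x^0)-J(x^k)\big)d^k\le-a+LR+LRM\le-a/2.$$

Suppose that $\|x^k-x^0\|\le R$ for all $k<j$. Since $x^j\in B$,

$$g\ge\ell^\top(x^0-x^j)\ge\frac a2\sum_{k<j}\alpha_k.$$

Hence $\sum_{k<j}\|x^{k+1}-x^k\|\le2Mg/a=R$. By induction this holds for every $j$. It follows that $y^\top r(x^k)\ge a-LR\ge a/2$ for all $k$. □

**THEOREM 2.3.** *Suppose A1 holds.*

*(i) If $b\notin K$, then for every $M$ there is a nonempty open set of starting points from which all $M$-bounded Newton sequences converge to infeasible points. Thus (1.1) is not Newton solvable.*

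*(ii) If $b\in\operatorname{int}K$, then (1.1) is Newton solvable, and $\|r(x^k)\|$ can be made to decrease at a linear rate independent of $x^0$.*

*Consequently, (1.1) is Newton solvable for all right-hand sides near $b$ if and only if $b\in\operatorname{int}K$.*

*Proof.* (i) By Lemma 2.1 there are $\bar x\in B$ and a unit vector $y\in Y(\bar x)$ with $y^\top r(\bar x)>0$. The quantities $a$ and $g$ in (2.3) are continuous in $x^0$, and $g=0$ at $\bar x$. Hence (2.3) holds for all $x^0\in B^\circ$ near $\bar x$.

(ii) Fix $\bar x\in B$ and $v\in\operatorname{int}T(\bar x)$. For small $t>0$ we have $-r(\bar x)-tJ(\bar x)v\in J(\bar x)T(\bar x)$. So there is a $\bar d\in\operatorname{int}T(\bar x)$ with $J(\bar x)\bar d=-r(\bar x)$. Let $J^+=J^\top(JJ^\top)^{-1}$. With $J$ and $r$ evaluated at $x$, define

$$d(x)=\begin{cases}\bar d-J^+(J\bar d+r),&\text{if } r(\bar x)\ne0,\\ -J^+r+\omega\|r\|(I-J^+J)\bar d,&\text{if } r(\bar x)=0,\end{cases}$$

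where $\omega$ is a large constant. In both cases $Jd(x)=-r$. For $x$ near $\bar x$, the vector $d(x)$ is close to $\bar d$ in the first case. In the second case, either $d(x)=0$ or $d(x)/(\omega\|r\|)$ is close to $\bar d$. Hence $d(x)\in T(\bar x)$ and $\|d(x)\|\le C\|r(x)\|$ on a neighborhood of $\bar x$. We shrink this neighborhood so that it stays a positive distance from every bound that is inactive at $\bar x$.

Finitely many such neighborhoods cover $B$. We thus obtain constants $C,M,\eta>0$ and, for each $x\in B^\circ$, a solution $d$ of $J(x)d=-r(x)$ with $\|d\|\le C\|r(x)\|\le M$. This direction does not move toward any bound that is closer than $\eta$. For a sufficiently small fixed $\alpha$, we therefore have $x+\alpha d\in B^\circ$ and

$$\|r(x+\alpha d)\|\le\big(1-\alpha+\tfrac12LMC\alpha^2\big)\|r(x)\|\le(1-\alpha/2)\|r(x)\|.$$

Iterating proves (ii). □

The set $c(B^\circ)$ is open by A1 and is dense in $c(B)$. Hence, whenever $c(B)$ is not convex, failure occurs for a nonempty open set of strictly feasible right-hand sides.

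For (1.5), enclosed in a large box, take $x=(t,0,0)$ with $t<0$ and $y=(-1,2t)$. Then $J^\top y=(0,1,-2t)$, so $y\in Y(x)$, while $y^\top r=t^2-t+1>0$. Thus $b\notin K$ in that example.

### 2.3. Boundedness of the standard directions.

We call $\bar x$ *pattern stable* if $J(\bar x)$ has rank $m$ and every $m\times m$ minor of $J$ either is nonzero at $\bar x$ or vanishes identically near $\bar x$. The rank of every set of columns of $J$ is then constant near $\bar x$. Pattern stable points form an open dense subset of the points of full rank, because the zero set of a continuous function has a nowhere dense boundary.

We use the following consequence of the Cauchy–Binet formula [1]. If $J$ has full row rank and $D$ is positive diagonal, then the minimizer of $z^\top Dz$ subject to $Jz=v$ is a convex combination of the basic solutions of $Jz=v$.

**LEMMA 2.4.** *Let $\bar x$ be pattern stable. Fix $f$, $b$, the constants in A2, and an upper bound on the diameter of $B$. There are a neighborhood $U$ of $\bar x$ and a constant $M$, otherwise independent of $B$ and independent of $\mu$, such that the standard direction satisfies $\|d^k\|\le M$ whenever $x^k\in B^\circ\cap U$ and A2 holds.*

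*Proof.* Choose a compact neighborhood $U$ on which each minor is either identically zero or bounded away from zero. We omit the index $k$.

The $i$-th component of $\nabla\varphi_\mu-\nabla f$ has magnitude at most $\mu/\delta_i$. Hence $\nabla\varphi_\mu=\nabla f-\Sigma w$ with $|w_i|\le\varrho\delta_i$, so $w$ is bounded. Let $\hat d$ minimize $(d-w)^\top(I+\Sigma)(d-w)$ subject to $Jd=-r$. Then $\hat d-w$ is a convex combination of basic solutions of $Jz=-r-Jw$, and so it is bounded.

The vector $p=d-\hat d$ satisfies $Jp=0$. By (1.3) and the optimality of $\hat d$,

$$p^\top\big(\nabla f+Hd+\Sigma(d-w)\big)=0,\qquad p^\top(I+\Sigma)(\hat d-w)=0.$$

Therefore

$$\nu\|p\|^2\le p^\top(H+\Sigma)p=-p^\top\big(\nabla f+H\hat d-(\hat d-w)\big),$$

which bounds $p$ and hence $d$. □

Suppose that condition (ii) of Lemma 2.1 fails at a pattern stable point. Lemmas 2.2 and 2.4 then show that, under A2, the standard directions fail from an open set of starting points. This holds for all step sizes and all sequences of barrier parameters.

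## 3. Solving problem (1.1) without regularization.

The sequence constructed in Theorem 2.3 (ii) ignores the objective and depends on a covering of $B$. We now give an implementable method that succeeds for the same right-hand sides.

### 3.1. Computing step directions.

Let $G_k=H_k+\Sigma_k$ and $r^k=r(x^k)$. With one factorization we solve

$$\mathcal M_k\begin{bmatrix}p^k\\ y^k\end{bmatrix}=-\begin{bmatrix}\nabla\varphi_\mu(x^k)\\0\end{bmatrix},\qquad \mathcal M_k\begin{bmatrix}q^k\\ \hat y^k\end{bmatrix}=-\begin{bmatrix}0\\ r^k\end{bmatrix}.\tag{3.1}$$

The standard direction is $p^k+q^k$. We search along $p^k+\tau q^k$ for some $\tau\in(0,1]$, using the merit function $\Phi_\gamma=\varphi_\mu+\gamma\|r\|$. By (3.1), $(p^k)^\top G_kq^k=0$, and hence $\nabla\varphi_\mu(x^k)^\top q^k=(y^k)^\top r^k$. It follows that

$$\Phi_\gamma'(x^k;p^k+\tau q^k)=-(p^k)^\top G_kp^k+\tau\big((y^k)^\top r^k-\gamma\|r^k\|\big).\tag{3.2}$$

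Descent can be obtained by increasing $\gamma$ or, if $p^k\ne0$, by decreasing $\tau$. We increase $\gamma$ only when the following centrality condition holds:

$$|(\Sigma_k)_{ii}\,p_i^k|\le\mu/\delta_i(x^k),\qquad i=1,\dots,n.\tag{3.3}$$

### 3.2. Inner algorithm.

**Algorithm 3.1. Inner Algorithm for Problem (1.2).**

**Step 0. Initialization.** Choose $\mu>0$, $\sigma\in(0,\frac12)$, $\beta,\kappa\in(0,1)$, $\gamma>0$ and $x^0\in B^\circ$. Set $k\leftarrow0$.

**Step 1. Compute directions.** Choose $H_k$ and $\Sigma_k$ satisfying A2, and solve (3.1). If $p^k=0$ and $r^k=0$, stop.

**Step 2. Ensure descent.** Set $\tau_k\leftarrow1$. If $(y^k)^\top r^k>\gamma\|r^k\|/2$, proceed as follows.

* If (3.3) holds, set $\gamma\leftarrow4(y^k)^\top r^k/\|r^k\|$.
* Otherwise, set $\tau_k\leftarrow\min\{1,\ (p^k)^\top G_kp^k/(2(y^k)^\top r^k)\}$.

**Step 3. Line search.** Let $\Delta^k=p^k+\tau_kq^k$ and $D_k=\Phi_\gamma'(x^k;\Delta^k)$. Let $\bar t_k$ be the largest $t\le1$ with $x^k+(t/\kappa)\Delta^k\in B$. Let $t_k$ be the first of $\bar t_k,\beta\bar t_k,\beta^2\bar t_k,\dots$ such that

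$$\Phi_\gamma(x^k+t_k\Delta^k)\le\Phi_\gamma(x^k)+\sigma t_kD_k.$$

**Step 4. Update.** Set $x^{k+1}\leftarrow x^k+t_k\Delta^k$ and $k\leftarrow k+1$, and go to Step 1.

*Remark 3.1.* The matrix $\mathcal M_k$ is nonsingular by Assumption A. If (3.3) fails, then $p^k\ne0$, so $\tau_k>0$. In every case of Step 2, (3.2) gives

$$D_k\le-\tfrac12\big(\nu\|p^k\|^2+\tau_k\gamma\|r^k\|\big)<0.\tag{3.4}$$

Hence the algorithm is well defined. If it stops, it does so at a KKT point of (1.2).

*Remark 3.2.* The iterates form a Newton sequence, with $d^k=q^k+p^k/\tau_k$ and $\alpha_k=t_k\tau_k$. We do not claim a bound on these directions that is uniform in $x^0$.

### 3.3. Global convergence.

**LEMMA 3.1.** *Suppose Assumption A holds. Consider points $x^k\in B^\circ$, possibly with different but bounded values of $\mu$, at which (3.1) and (3.3) hold. If $\|y^k\|\to\infty$, then every accumulation point $(\bar x,\bar y)$ of $(x^k,y^k/\|y^k\|)$ satisfies $\bar y\in Y(\bar x)$.*

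*Proof.* Let $z^k=\nabla f(x^k)+H_kp^k+J(x^k)^\top y^k$. By (3.1),

$$z_i^k=\frac{\mu}{x_i^k-l_i}-\frac{\mu}{u_i-x_i^k}-(\Sigma_k)_{ii}p_i^k.\tag{3.5}$$

By (3.3) and A2, $|p_i^k|\le\varrho\delta_i(x^k)$, so $H_kp^k$ is bounded. Along the relevant subsequence we therefore have $z^k/\|y^k\|\to J(\bar x)^\top\bar y$. For large $k$ in this subsequence, (3.3) and (3.5) give

$$\begin{cases}|z_i^k|\le2\mu/\delta_i(x^k),&\text{if } l_i<\bar x_i<u_i,\\ z_i^k\ge-\mu/(u_i-x_i^k),&\text{if }\bar x_i=l_i,\\ z_i^k\le\mu/(x_i^k-l_i),&\text{if }\bar x_i=u_i.\end{cases}\tag{3.6}$$

The right-hand sides are bounded. Dividing by $\|y^k\|$ and passing to the limit proves the claim. □

**THEOREM 3.2.** *Suppose Assumption A holds and Algorithm 3.1 generates an infinite sequence.*

*(i) If $\gamma$ is increased finitely often, then $\{x^k\}$ stays in a compact subset of $B^\circ$, $\{y^k\}$ is bounded, $p^k\to0$ and $r^k\to0$. Every accumulation point of $(x^k,y^k)$ is a KKT pair of (1.2). For all large $k$, (3.3) holds and $\Delta^k$ is the standard direction.*

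*(ii) If $\gamma$ is increased infinitely often, there are an accumulation point $\bar x$ and a unit vector $\bar y\in Y(\bar x)$ with $\bar y^\top r(\bar x)\ge0$. This cannot happen if $b\in\operatorname{int}K$.*

*Proof.* (i) Eventually $\gamma$ is fixed and $\Phi_\gamma(x^k)$ decreases. Each barrier term is bounded below on $B$, so the iterates stay in a compact subset of $B^\circ$. The matrices $\Sigma_k$ are then bounded. By Assumption A and compactness, so are the inverses $\mathcal M_k^{-1}$. Thus $p^k$ and $y^k$ are bounded, and $\|q^k\|=\mathcal O(\|r^k\|)$.

If (3.3) fails, then $|p_i^k|>\delta_i(x^k)/\varrho$ for some $i$. Hence $\tau_k$ is bounded away from zero. So is $\bar t_k$, since $\Delta^k$ is bounded. By Taylor's theorem there are $C,\hat t>0$ such that

$$\Phi_\gamma(x^k+t\Delta^k)\le\Phi_\gamma(x^k)+tD_k+Ct^2\|\Delta^k\|^2,\qquad 0\le t\le\hat t.$$

Since $r^k$ is bounded, (3.4) gives $\|\Delta^k\|^2=\mathcal O(|D_k|)$. Therefore $t_k$ is bounded away from zero.

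As $\Phi_\gamma$ is bounded below, $D_k\to0$. Hence $p^k\to0$, $r^k\to0$, and $\nabla\varphi_\mu(x^k)+J(x^k)^\top y^k=-G_kp^k\to0$. Finally, $p^k\to0$ implies (3.3), and thus $\tau_k=1$, for all large $k$.

(ii) Each increase at least doubles $\gamma$. Just before an increase, (3.3) holds, $(y^k)^\top r^k>0$ and $\|y^k\|>\gamma/2$. Lemma 3.1 applied to these iterations yields $(\bar x,\bar y)$. The last assertion follows from Lemma 2.1. □

Outcome (ii) parallels the unfavorable outcomes in [6, 7]. If $\bar x$ is feasible, the MFCQ fails there. If $\bar y^\top r(\bar x)>0$, then $\bar x$ is an infeasible stationary point of $\|Ar\|^2$ for some $A$. In the remaining case it becomes one after an arbitrarily small change of $b$.

To solve (1.1), choose $\mu_j\downarrow0$. For each $j$, run Algorithm 3.1 with $\mu=\mu_j$ until (3.3) holds and $\|p^k\|+\|r^k\|\le\mu_j$. Denote the final pair $(x^k,y^k)$ by $(x^{(j)},y^{(j)})$.

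**THEOREM 3.3.** *Suppose $b\in\operatorname{int}K$ and Assumption A holds with the same constants for all $j$. Then each inner run is finite, from any starting point in $B^\circ$. The sequence $(x^{(j)},y^{(j)})$ is bounded, and all its accumulation points are KKT pairs of (1.1).*

*Proof.* Finiteness follows from Theorem 3.2. All accumulation points of $x^{(j)}$ are feasible. If $y^{(j)}$ were unbounded, Lemma 3.1 would give a feasible $\bar x$ with $Y(\bar x)\ne\{0\}$, contrary to Lemma 2.1.

Let $(\bar x,y^*)$ be an accumulation point. Along the corresponding subsequence, the vectors (3.5) converge to $\nabla f(\bar x)+J(\bar x)^\top y^*$. The inequalities (3.6) hold, and their right-hand sides now tend to zero. Their limits are the remaining KKT conditions. □

## 4. Constraint functions that never cause failure.

We now fix a function $c$ that is $C^2$ near a pattern stable point $\bar x$, and we let $B$ and $b$ vary. All neighborhoods of $\bar x$ are taken so small that the rank of every set of columns of $J$ is constant on them. For an index set $I$, let $J_I$ be the corresponding columns and let $V_I(x)$ be their span. The relevant condition is

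$$\partial_i\partial_jc(x)\in\operatorname{span}\{\partial_ic(x),\partial_jc(x)\}\qquad\text{for all } i,j,\text{ including } i=j.\tag{4.1}$$

For $i=j$, it says that coordinate lines have straight images. For $i\ne j$, it is the classical equation of a conjugate net; see [3].

It suffices to check (4.1) when the columns indexed by the set $\{i,j\}$ are independent. Indeed, a column that is zero at $x$ vanishes nearby, and so do its derivatives. If two nonzero columns are parallel, then $\partial_jc=\zeta\,\partial_ic$ nearby for a $C^1$ function $\zeta$. Differentiating this identity reduces the pair $(i,j)$ to the pair $(i,i)$.

### 4.1. Rigidity.

**THEOREM 4.1.** *Let $\bar x$ be pattern stable. The following are equivalent.*

*(i) For every box $B$ in some neighborhood of $\bar x$ and every $b\in c(B^\circ)$, problem (1.1) is Newton solvable.*

*(ii) The image $c(B)$ is convex for every box $B$ in some neighborhood of $\bar x$.*

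*(iii) Condition (4.1) holds on some neighborhood of $\bar x$.*

*Proof.* (i) ⇒ (ii). By Theorem 2.3 and Lemma 2.1, $c(B^\circ)\subseteq K\subseteq c(B)$. Since $K$ is closed, $c(B)=K$, which is convex.

(ii) ⇒ (iii). Let $I=\{i,j\}$ index independent columns. Let $F$ be a small $|I|$-dimensional box centered at $x$ in the coordinates $I$. It is a nested intersection of full-dimensional boxes, so $c(F)$ is convex. A convex Lipschitz image of $F$ has dimension at most $|I|$. Hence the affine hull of $c(F)$ is $c(x)+V_I(x)$. Differentiating twice along $F$ gives (4.1).

(iii) ⇒ (i). Let $I$ be any index set of rank $m-1$, and let $y_I(x)$ be a continuous unit normal to $V_I(x)$. There are finitely many such sets. We can therefore choose a convex neighborhood $U$ of $\bar x$ on which (4.1) holds and which has the following property: if $I\cup\{j\}$ has rank $m$, then

$$y_I(x)^\top\partial_jc(x')\ \text{ has the same nonzero sign for all } x,x'\in U.\tag{4.2}$$

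We claim that

$$y_I(x)^\top c(x'')=y_I(x)^\top c(x)\quad\text{if } x,x''\in U\text{ differ only in coordinates from } I.\tag{4.3}$$

To see this, let $I_0\subseteq I$ index a basis of $V_I$. Along the segment from $x$ to $x''$, the derivatives of the columns of $J_{I_0}$ lie in $V_I$ by (4.1). Hence $\frac{d}{dt}J_{I_0}=J_{I_0}E(t)$ for a continuous matrix $E(t)$. The row vector $y_I(x)^\top J_{I_0}$ thus solves a homogeneous linear differential equation with zero initial value. So $y_I(x)$ is orthogonal to $V_I$ along the whole segment, and (4.3) follows.

Now let $B\subseteq U$ and $x,x'\in B$. Since $J(x)$ has rank $m$, the polyhedral cone $Y(x)$ is pointed, and so it is generated by its extreme rays. Let the unit vector $y$ generate such a ray. Then $I=\{i\mid y^\top\partial_ic(x)=0\}$ has rank $m-1$, and $y=\pm y_I(x)$.

Let $x''$ agree with $x'$ on $I$ and with $x$ elsewhere. By (4.3), $y^\top c(x'')=y^\top c(x)$. For $j\notin I$, the inclusion $y\in Y(x)$ gives $(x_j'-x_j)\,y^\top\partial_jc(x)\ge0$. By (4.2), the function $y^\top c$ is therefore nondecreasing along the segment from $x''$ to $x'$.

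We conclude that $y^\top(c(x)-c(x'))\le0$ for all $y\in Y(x)$. By Lemma 2.1, $c(B)\subseteq K$. The open set $c(B^\circ)$ then lies in $\operatorname{int}K$, and Theorem 2.3 applies. □

**THEOREM 4.2.** *Let $\bar x$ be pattern stable, let $c$ be $C^3$, and let $m\ge3$. Suppose that any three columns of $J(\bar x)$ are linearly independent. Then the conditions of Theorem 4.1 hold if and only if, near $\bar x$,*

$$c(x)=c(\bar x)+J(\bar x)h(x),$$

*where $h$ is a local diffeomorphism of $\Re^n$ that maps every box near $\bar x$ onto a convex polytope.*

In the variables $h$, all the feasible sets in question are thus described by linear equations and inequalities.

*Proof.* The representation implies condition (ii) of Theorem 4.1.

Conversely, assume (4.1). Let $e_i$ denote the coordinate vectors. There are unique $C^1$ vectors $\Gamma_{ij}(x)=\Gamma_{ji}(x)\in\operatorname{span}\{e_i,e_j\}$ with $\partial_i\partial_jc=J\Gamma_{ij}$. Let $\Gamma_i$ be the matrix whose $j$-th column is $\Gamma_{ij}$, so that $\partial_iJ=J\Gamma_i$. Equality of the mixed derivatives of $J$ gives

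$$JR_{ij}=0,\qquad R_{ij}:=\partial_j\Gamma_i+\Gamma_j\Gamma_i-\partial_i\Gamma_j-\Gamma_i\Gamma_j.$$

The $k$-th column of $R_{ij}$ lies in $\operatorname{span}\{e_i,e_j,e_k\}$, on which $J$ is injective. Hence $R_{ij}=0$.

The identities $R_{ij}=0$ are the integrability conditions of the linear system

$$\partial_iE=E\Gamma_i\quad(i=1,\dots,n),\qquad E(\bar x)=I.$$

By Frobenius' theorem [11, Chapter VI], it has a unique $n\times n$ matrix solution near $\bar x$. Since $\Gamma_{ij}=\Gamma_{ji}$, we have $\partial_i(Ee_j)=\partial_j(Ee_i)$. So $E$ is the Jacobian of a local diffeomorphism $h$ with $h(\bar x)=0$. The matrices $J$ and $J(\bar x)E$ solve the same linear system and agree at $\bar x$. They therefore coincide, which gives the representation.

The map $h$ itself satisfies (4.1), and $\bar x$ is pattern stable for it. By Theorem 4.1, $h(B)$ is convex for boxes $B$ near $\bar x$. By (4.3), each facet of $B$ is mapped into a hyperplane. The image of the facet lies in the boundary of $h(B)$ and has nonempty interior in that hyperplane, so the hyperplane supports $h(B)$. These $2n$ supporting hyperplanes cover the boundary of $h(B)$. Hence $h(B)$ is a polytope. □

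### 4.2. Universality of the failure.

Theorem 4.1 leaves open whether the unsolvable instances are defective in some other way, or whether few starting points are affected. The next result rules out both possibilities.

**THEOREM 4.3.** *Suppose (4.1) is violated at a pattern stable point $\bar x$. Let $b=c(\bar x)$ and $\eta\in(0,1)$. There are constants $a,C>0$ and, for all small $\varepsilon>0$, a box $B_\varepsilon$ centered at $\bar x$ and a set $S_\varepsilon\subseteq B_\varepsilon^\circ$ of relative volume at least $1-\eta$, with the following properties.*

*(i) Problem (1.1) on $B_\varepsilon$ is well posed but not Newton solvable.*

*(ii) For each $M$, if $\varepsilon$ is small enough, all $M$-bounded Newton sequences starting in $S_\varepsilon$ converge to points that are neither feasible nor stationary for $\|r\|^2$.*

*(iii) For given $f$ and given constants in A2, if $\varepsilon$ is small enough, the same is true of all Newton sequences that start in $S_\varepsilon$ and use the standard directions.*

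*(iv) Every Newton sequence starting in $S_\varepsilon$, with no bound on its directions, needs at least $C/\varepsilon$ steps to achieve $\|r\|<a$.*

*Proof.* Choose a set $I$ of one or two indices whose columns are independent and for which (4.1) fails. Let $P(x)$ be the orthogonal projector onto $V_I(x)^\perp$. The quadratic map $Q(\xi)=P(\bar x)c''(\bar x)[\xi,\xi]$ is not identically zero on vectors supported on $I$. For $0<\varepsilon\le\rho$, define

$$B_\varepsilon=\{x\mid |x_i-\bar x_i|\le\rho\ \ (i\in I),\quad |x_j-\bar x_j|\le\varepsilon\ \ (j\notin I)\}.$$

The number $\rho$ will be small and fixed. The constant $L$, and a lower bound $\sigma_0>0$ on the singular values of $J$, refer to a fixed neighborhood of $\bar x$.

*The set $S_\varepsilon$.* For $x=\bar x+\xi$ with $\xi$ supported on $I$, expanding $c(\bar x)$ about $x$ gives

$$P(x)r(x)=-\tfrac12Q(\xi)+o(\|\xi\|^2).$$

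The zero set of $Q$ has measure zero. Choose a compact set $Z\subset(-1,1)^I$ of relative volume at least $1-\eta$ on which $Q\ne0$. For small $\rho$ there is an $a>0$ such that $\|Pr\|\ge3a$ on $\bar x+\rho Z$. Let

$$S_\varepsilon=\{x\in B_\varepsilon^\circ\mid (x-\bar x)_I\in\rho Z\}.$$

For small $\varepsilon$ we have $\|Pr\|\ge2a$ on $S_\varepsilon$.

*Proof of (i).* Suppose the problem is not well posed. Then there are $x\in B_\varepsilon$ and a unit vector $y\in Y(x)$ with $y^\top r(x)=\|r(x)\|$. Insert $x'=\bar x-\varepsilon J(x)^\top y/\|J(x)^\top y\|$ in (2.1). Taylor's theorem yields

$$\|r(x)\|+\sigma_0\varepsilon\le\tfrac L2\|x-\bar x\|^2.\tag{4.4}$$

In particular, $x\ne\bar x$. Since $J_I(\bar x)$ is injective, there is a constant $C_1$, independent of $\rho$ and $\varepsilon$, such that

$$\|x-\bar x\|\le C_1\big(\|J(\bar x)(x-\bar x)\|+\varepsilon\big)\le C_1\big(\|r(x)\|+\tfrac L2\|x-\bar x\|^2+\varepsilon\big).$$

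With (4.4), this gives $\|x-\bar x\|\le C_2\|x-\bar x\|^2$ for another such constant $C_2$. As $0<\|x-\bar x\|\le\sqrt n\rho$, this is impossible for small $\rho$. Hence the problem is well posed.

Next fix $\hat x\in\bar x+\rho Z$, so that $r(\hat x)\notin V_I(\hat x)$. Extend $I$ to a basis of columns and drop a suitable added column. This gives a set $I'\supseteq I$ of rank $m-1$ with $r(\hat x)\notin V_{I'}(\hat x)$. Let $y(x)$ be the continuous unit normal to $V_{I'}(x)$ with $y(x)^\top r(x)>0$ near $\hat x$.

Because all ranks are constant, the sign of each $y(x)^\top\partial_jc(x)$ is constant near $\hat x$, and it is zero for $j\in I$. Move $\hat x_j$ to its lower bound if this sign is positive, and to its upper bound if it is negative. The resulting point $x$ is within $\sqrt n\varepsilon$ of $\hat x$. For small $\varepsilon$ it satisfies $y(x)\in Y(x)$ and $y(x)^\top r(x)>0$. Hence $b\notin K$, and Theorem 2.3 applies.

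*Proof of (ii) and (iii).* For $x^0\in S_\varepsilon$, let $y$ be the unit vector along $P(x^0)r(x^0)$. Then $y^\top r(x^0)\ge2a$ and $y^\top J_I(x^0)=0$. The quantity $g$ in (2.3) is thus at most $2\sqrt nL\varepsilon$, and Lemma 2.2 applies for small $\varepsilon$. The infeasible limit is not stationary, by (i). Statement (iii) follows because the bound in Lemma 2.4 does not depend on $\varepsilon$.

*Proof of (iv).* Suppose $\|P(x^k)r(x^k)\|\ge a$. The step $s=x^{k+1}-x^k$ satisfies $J(x^k)s=-\alpha_kr(x^k)$, and $|s_j|\le2\varepsilon$ for $j\notin I$. Multiplying by $P(x^k)$ gives $\alpha_k=\mathcal O(\varepsilon)$. Injectivity of $J_I$ then gives $\|s\|=\mathcal O(\varepsilon)$. The function $Pr$ is Lipschitz, so at least $C/\varepsilon$ steps are needed to bring its norm from $2a$ to below $a$. Since $\|r\|\ge\|Pr\|$, the claim follows. □

## 5. Scale-invariant methods.

The class (1.4) is unchanged when the constraints are rescaled. The regularization in [6, 7] is not. The piecewise linear penalty test of [7] avoids fixing one weight, namely that of the infeasibility relative to the objective. One may ask whether the weights of the constraints relative to each other can be avoided as well. We show that they cannot, by a hidden-target argument of the kind used in [14].

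An *algorithm* here is any deterministic or randomized procedure that knows $B$ and queries points of $B$. At each query it receives the values and all derivatives of $f$ and $r$. Its output counts as a query. It is *scale invariant* if the distribution of its sequence of queries is the same for $r$ and $Dr$, for every positive diagonal matrix $D$.

**THEOREM 5.1.** *Let $m=2N$ and $n=3N$. For every scale-invariant algorithm there is a well-posed $C^\infty$ instance of (1.1), with $f=0$ and satisfying A1, such that:*

*(i) from every starting point, projected gradient descent on $\|r\|^2$ with an absolute constant step size reduces $\|r\|^2$ by an absolute constant factor at each step;*

*(ii) with probability at least $\frac12$, the first $\lfloor\frac12e^{m/16}\rfloor$ queries of the algorithm all satisfy $\|r\|\ge1$.*

*Proof.* Let $x=(w,s)\in B=[-1,1]^N\times[0,4]^{2N}$. Fix a $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi'<0$ on $(\frac12,1]$ and $\chi(1)=-1$. Let $a(w)\in[1,3]^{2N}$ have the components $2\pm w_j$. For $v\in\{-1,1\}^N$, put

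$$t=v^\top w/N,\qquad\psi=\chi(t),\qquad r_v(w,s)=\psi\,a(w)+s.$$

Let the diagonal matrix $D_v$ give weight $1$ to the rows containing $2+v_jw_j$, and weight $2$ to those containing $2-v_jw_j$. The instance will be $r=D_vr_v$ for a suitable $v$. The variables $s$ ensure A1.

*Proof of (i).* Let $W=D_v^2$ and $F=\frac12r_v^\top Wr_v$. We show that for every $x\in B$ there is an $x'\in B$ with

$$\nabla F(x)^\top(x'-x)\le-\kappa_0F(x),\qquad\|x'-x\|^2\le2F(x),\tag{5.1}$$

where $\kappa_0>0$ is an absolute constant. If $\psi\le0$, take $x'=(w,-\psi a)$. Then $x'-x=(0,-r_v)$, and (5.1) holds for any $\kappa_0\le2$.

If $\psi>0$, take $x'=(w+\frac\psi2(v-w),\,0)$. Then $\|x'-x\|^2\le N\psi^2+\|s\|^2\le2F$. Let $g=a(v)-a(w)$. The derivative of $r_v$ along $x'-x$ is

$$\tfrac12\psi^2g+\tfrac12\psi\chi'(t)(1-t)\,a-s.$$

With $z_j=v_jw_j$, we have

$$a^\top Wg=\sum_{j=1}^N(5z_j-6)(1-z_j)\le-N(1-t).$$

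Also $g\le2a$ componentwise and $\psi\le1$, so $\frac12\psi^2s^\top Wg\le\psi\,s^\top Wa$. Using $a^\top Wa\ge N$ and $\chi'\le0$, we obtain

$$\nabla F(x)^\top(x'-x)\le-\tfrac12N\psi^2(1-t)\big(\chi(t)+|\chi'(t)|\big)-s^\top Ws.$$

The function $(1-t)(\chi+|\chi'|)$ has a positive minimum on $\{t\in[-1,1]\mid\chi(t)\ge0\}$. Since $F\le45N\psi^2+s^\top Ws$, (5.1) follows.

The norms of $r_v$ and of its first and second derivatives are $\mathcal O(\sqrt N)$, $\mathcal O(1)$ and $\mathcal O(1/\sqrt N)$, respectively. Hence $\nabla F$ has an absolute Lipschitz constant $L_0$. By (5.1), a projected gradient step with step size $1/L_0$ produces a point $x^+$ with

$$F(x^+)\le\min_{0\le\theta\le1}\big(1-\kappa_0\theta+L_0\theta^2\big)F(x).$$

This proves (i).

*Well-posedness.* By (5.1) there is no infeasible stationary point. At a feasible point we have $\psi\le0$ and $s=-\psi a$. If $\psi<0$, no bound on $s$ is active, so $Y(x)=\{0\}$. If $\psi=0$, every $y\in Y(x)$ is nonnegative. The derivative of $r$ along the feasible direction $(v-w,0)$ is then $\chi'(t)(1-t)D_va$, which is negative in every component. Again $Y(x)=\{0\}$, so the MFCQ holds.

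*Proof of (ii).* Fix the random choices of the algorithm and run it on the function $a(w)+s$. Let $w^1,\dots,w^k$ be the $w$-parts of its first $k$ queries. They do not depend on $v$. For uniformly random $v$, Hoeffding's inequality [13] gives

$$\Pr\big(v^\top w^j\ge N/2\big)\le e^{-N/8}\qquad\text{for each } j.$$

If none of these events occurs, then $r_v$ coincides with $a(w)+s$ near all $k$ queries. The algorithm then makes the same queries on $r_v$, and all components of $r_v$ are at least one there.

Take $k=\lfloor\frac12e^{N/8}\rfloor$ and average over the random choices. For some fixed $v$, the outcome just described has probability at least $\frac12$. By scale invariance, the queries for $D_vr_v$ have the same distribution as those for $r_v$. The weights are at least one, so (ii) follows. □

## 6. Conclusion.

For compact boxes and Jacobians of full row rank, the kernel $K$ decides whether uniformly bounded Newton directions can reach feasibility from every starting point, except when $b$ lies on its boundary. A regularized method needs one measure of infeasibility to be free of infeasible stationary points. Bounded Newton directions need this for all the measures $\|Ar\|$. When that stronger property holds for all nearby right-hand sides, Algorithm 3.1 finds KKT points without constraint regularization. Near a pattern stable point, it holds for all bounds and all strictly feasible right-hand sides only under the rigid condition (4.1). By Theorem 5.1, an efficient method for all well-posed problems must also give up scale invariance.

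Three questions are not settled here. The first is the case $b\in\partial K$. The second is a characterization for unbounded directions, for which we prove only the lower bound of Theorem 4.3 (iv). This matters because the standard directions can be unbounded near points that are not pattern stable. The third is whether, for suitable step size rules, the standard directions alone succeed whenever $b\in\operatorname{int}K$.
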